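\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\DD}{\mathscr D}
\newcommand{\LL}{\mathscr L}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}

\title{\Large\bf A Short Proof of the Viscosity Characterization for the\\ Singular Dividend Problem under the Sparre Andersen Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{130mm}
{\bf Abstract.}
An insurer whose claims arrive according to a renewal process pays dividends, with no bound on their rate, up to a finite horizon. For a positive discount rate, a continuous claim intensity and a continuous claim size distribution, Tian, Bai and Guo \cite{TBG} proved that the value function is a constrained viscosity solution of the HJB variational inequality. They also identified it with the upper semicontinuous envelope of the supremum of the subsolutions lying between two explicit functions. We give a short proof of both statements under the same assumptions. The viscosity inequalities are read off from a deterministic problem between claims. An average of the value function then serves as a test function for an arbitrary subsolution. The proof needs no dynamic programming at general stopping times, no It\^o formula, no Perron method and no doubling of variables.

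\vspace{3mm}{\bf Keywords:} Optimal dividend, singular control, renewal risk model, constrained viscosity solution, first-claim operator, mollification.

\vspace{3mm}{\bf 2020 Mathematics Subject Classification:} 49L25, 49L20, 93E20, 91G05.
\end{minipage}
\end{center}

\section{Introduction}

De Finetti \cite{DF} proposed to value an insurance company by the expected discounted dividends that it pays before ruin. For general claim sizes the optimal value need not be smooth, and Azcue and Muler \cite{AM} described it by viscosity solutions in the compound Poisson model. In the Sparre Andersen model the claims arrive according to a renewal process, so the time since the last claim has to be added to the state. Bai, Ma and Xing \cite{BMX} treated this model with investment and bounded dividend rates.

Tian, Bai and Guo \cite{TBG} allowed arbitrary dividend payments, on a finite horizon and without investment. Their main result, which holds under Assumption \ref{ass} below, has two parts. The value function $V$ is a constrained viscosity solution of the Hamilton-Jacobi-Bellman (HJB) equation \cite[Theorem 5.3]{TBG}. Moreover $V=\omega^*$, where $\omega$ is the supremum of the subsolutions between two explicit functions and the star denotes the upper semicontinuous envelope \cite[Theorem 6.5]{TBG}. We prove these statements again, as Theorems \ref{thm:visc} and \ref{thm:max}, without using any result of \cite{TBG} or \cite{BMX}. The proof is simpler in three respects.

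\begin{itemize}
\item In \cite{TBG}, continuity is proved one variable at a time by modifying strategies, and is followed by a dynamic programming principle for stopping times. Here $V$ is the fixed point of a contraction on continuous functions, and the dynamic programming principle that we then need is deterministic.
\item In \cite{TBG}, the subsolution property requires It\^o's formula and an analysis of the ways in which the surplus can leave a ball. Here we differentiate along one optimal deterministic path.
\item In \cite{TBG}, the identity $V=\omega^*$ rests on an explicit subsolution and supersolution, a Perron argument, and two doubling arguments, one for the interior and one for the boundary. Here we average $V$ and use the average as a test function. This treats all points alike and shows that $V$ is itself the largest member of the class.
\end{itemize}

The tools have a history. Reduction to the first jump is a standard method for piecewise deterministic processes; see Davis \cite{Davis}, and Soner \cite{Soner} and Davis and Farid \cite{DavisFarid} for the viscosity theory of such processes. The closest work is that of Miao \cite[Proposition 3.2]{Miao}. For claims with a density, it already contains the continuity of $V$ and the first-claim formula \eqref{det}, with the same integration by parts and with attainment of the maximum. Its proof uses truncation at the $n$th claim, a continuous compact-valued correspondence of payment plans, and Borel maximizers. We use instead a set of paths that does not depend on the state, and a countable open cover. Miao applies the formula to barrier strategies and refers to \cite{TBG} for the viscosity characterization. Smoothing a one-sided solution of a convex Hamilton-Jacobi equation is also classical, as is rescaling the domain to handle a state constraint; see Fleming and Vermes \cite{FV}, Capuzzo-Dolcetta and Lions \cite{CDL}, and Tu and Zhang \cite[Lemma 2.10]{TZ}. Our contribution is to combine these devices into a short proof of the whole characterization.

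Section 2 describes the model. Sections 3 and 4 prove continuity and reduce the problem to a deterministic one. Sections 5 and 6 prove the two theorems. Section 7, which is not needed for them, deduces uniqueness among continuous solutions that differ from the surplus by a bounded function.

\section{Model and Assumptions}

Fix a horizon $T>0$. The following assumption is in force throughout.

\begin{assum}\label{ass}
(1) The premium rate $p$ and the discount rate $c$ are positive constants.

(2) The waiting times between claims have an intensity (hazard rate) $\lambda$ which is continuous on $[0,T]$, with $0\le\lambda\le\Lambda$ there. The claim sizes are nonnegative, and their distribution function $G$ is continuous on $[0,\infty)$.
\end{assum}

The values of $\lambda$ beyond $T$ play no role, and we set them equal to $\lambda(T)$. A state $z=(s,x,w)$ consists of the time, the surplus, and the time since the last claim. We also write $x$ for the function $z\mapsto x$. Put
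\[
D=\{(s,x,w):0\le w\le s\le T,\ x\ge0\},\qquad \DD=\operatorname{int}D,\qquad \DD^*=D\cap\{s<T\}.
\]
From the state $z\in D$, claims of sizes $U_1,U_2,\dots$ with law $G$ arrive at times $\sigma_1<\sigma_2<\cdots$, where
\[
\mathbb P(\sigma_1>s+t)=\exp\Big(-\int_w^{w+t}\lambda(r)\,dr\Big).
\]
The later waiting times have the law of $\sigma_1-s$ for $w=0$. All waiting times and sizes are independent. The filtration is the usual augmentation of the one generated by the times and sizes of the claims that have occurred.

A strategy is a predictable, nondecreasing, left-continuous process $(L_t)_{t\ge s}$ with $L_s=0$. Its surplus is
\[
X_t=x+p(t-s)-\sum_{\sigma_i\le t}U_i-L_t ,
\]
and its ruin time $\tau$ is the first claim time at which $X<0$. The strategy is \emph{admissible} if $X_t\ge0$ for $t<\tau$, so that dividends never cause ruin, and $L$ is constant from $\tau$ on. Define
\[
J(z;L)=\E\int_{[s,T]}e^{-c(t-s)}\,dL_t,\qquad V(z)=\sup_{L\text{ admissible}}J(z;L),
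\]
where $dL$ has mass $L_{t+}-L_t$ at $t$. This is the model of \cite{TBG}, with two conventions made explicit: claim sizes are observed, and the solvency constraint applies until ruin. The company can pay $x$ at once, and it cannot pay more than its capital and premiums. Hence
\begin{equation}\label{bounds}
x\le V(s,x,w)\le x+p(T-s).
\end{equation}

We use the standard description of predictable processes in the filtration of a marked point process; see \cite[Section 3]{Jacod} or \cite[Appendix A2]{Bremaud}. Put $\sigma_0=s$.
\begin{itemize}
\item[(P)] Up to indistinguishability, a predictable process is, on each interval $(\sigma_n,\sigma_{n+1}]$, $n\ge0$, a Borel function of $t$ and of $(\sigma_i,U_i)_{1\le i\le n}$.
\end{itemize}

Finally, for a locally bounded Borel function $v$ on $D$, let
\[
Kv(s,x)=\int_{[0,x]}v(s,x-a,0)\,dG(a),\qquad Av(z)=(c+\lambda(w))v(z)-\lambda(w)Kv(s,x).
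\]
The operator $K$ preserves order. Both operators preserve locally uniform convergence on $D$. They also preserve continuity, by dominated convergence, because $G$ has no atom in $(0,\infty)$.

\section{Basic Properties of the Value Function}

Between claims the surplus is nonnegative and rises at rate at most $p$. Accordingly, let $Y$ be the set of functions $y:[0,\infty)\to[0,\infty)$ for which $y(t)-pt$ is nonincreasing, and let $Y_x=\{y\in Y:y(0)\le x\}$. The truncation
\[
y^x(t)=\min\{y(t),\,x+pt\}
\]
maps $Y$ onto $Y_x$ and fixes $Y_x$. It lets us use the same set $Y$ at every state. For $y\in Y$ and a locally bounded Borel function $v$ on $D$, define
\begin{gather*}
q_w(t)=\exp\Big(-ct-\int_w^{w+t}\lambda(r)\,dr\Big),\qquad
f_v(z)=p-(c+\lambda(w))x+\lambda(w)Kv(s,x),\\
\Gamma_yv(z)=x+\int_0^{T-s}q_w(t)\,f_v\big(s+t,y^x(t),w+t\big)\,dt .
\end{gather*}
The next lemma shows that $\Gamma_yv$ is the reward for following $y^x$ until the first claim and then receiving $v$.

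\begin{lem}\label{lem:first}
Let $L$ be admissible at $z\in D$. There is $y\in Y_x$ such that, almost surely, $X_{s+t}=y(t)$ for $0\le t<\sigma_1-s$. For every locally bounded Borel function $v$,
\[
\E\Big[\int_{[s,T]}\mathbf 1_{\{t<\sigma_1\}}e^{-c(t-s)}dL_t
+\mathbf 1_{\{\sigma_1\le T,\ X_{\sigma_1}\ge0\}}e^{-c(\sigma_1-s)}v(\sigma_1,X_{\sigma_1},0)\Big]\le\Gamma_yv(z).
\]
Equality holds if, in the absence of claims, $L$ pays out the whole surplus at time $T$.
\end{lem}

\begin{proof}
By (P), $L_{s+t}=l(t)$ for $s+t\le\sigma_1$, with $l$ deterministic. Admissibility shows that $y(t)=x+pt-l(t)$ belongs to $Y_x$. Put $\theta=T-s$. By Fubini's theorem the expectation equals
\[
\int_{[0,\theta]}q_w\,dl+\int_0^\theta q_w(t)\lambda(w+t)Kv(s+t,y(t))\,dt .
\]
Since $q_w'(t)=-(c+\lambda(w+t))q_w(t)$, integration by parts gives
\[
\int_{[0,\theta]}q_w\,dl=x-q_w(\theta)y(\theta+)+\int_0^\theta q_w(t)\big[p-(c+\lambda(w+t))y(t)\big]dt .
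\]
So the expectation is $\Gamma_yv(z)-q_w(\theta)y(\theta+)$.
\end{proof}

Let $\kappa=\Lambda/(c+\Lambda)<1$ and $D_R=\{z\in D:x+p(T-s)\le R\}$ for $0<R\le\infty$. If $z\in D_R$, then $\Gamma_yv(z)$ involves only values of $v$ on $D_R$. Also $q_w(t)\lambda(w+t)\le-\kappa q_w'(t)$. Therefore, for every constant $m\ge0$,
\begin{equation}\label{contr}
v\le\tilde v+m\ \text{ on }D_R\quad\Longrightarrow\quad\Gamma_yv\le\Gamma_y\tilde v+\kappa m\ \text{ on }D_R .
\end{equation}

\begin{prop}\label{prop:fix}
Under Assumption \ref{ass}, $V$ is continuous on $D$ and $V=\sup_{y\in Y}\Gamma_yV$.
\end{prop}

\begin{proof}
\emph{A continuous fixed point.} Let $\mathcal C$ be the set of $v\in C(D)$ for which $v-x$ is nonnegative and bounded. It is complete for the uniform distance. Let $v\in\mathcal C$. The function $f_v$ is uniformly continuous on bounded sets, and $|y^x-y^{x'}|\le|x-x'|$. Hence the functions $\Gamma_yv$, $y\in Y$, are equicontinuous on bounded sets. They are at most $x+T(p+\Lambda\sup(v-x))$, because $Kv\le x+\sup(v-x)$. The path $y=0$ gives $\Gamma_0v\ge x$. Thus $v\mapsto\sup_y\Gamma_yv$ maps $\mathcal C$ into itself, and it is a contraction by \eqref{contr}. Let $v$ be its fixed point. We show that $V=v$.

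\emph{The inequality $V\le v$.} By \eqref{bounds}, $m=\sup_D(V-v)^+$ is finite. Let $L$ be admissible at $z$, and fix the values of $\sigma_1$ and $U_1$, with $\sigma_1\le T$ and $X_{\sigma_1}\ge0$. The later claims follow the model started at $(\sigma_1,X_{\sigma_1},0)$. By (P) and Fubini's theorem, $(L_t-L_{\sigma_1})_{t\ge\sigma_1}$ is admissible at that state for almost all of the fixed values. Its payoff is therefore at most $v(\sigma_1,X_{\sigma_1},0)+m$. Lemma \ref{lem:first} and \eqref{contr} give
\[
J(z;L)\le\Gamma_y(v+m)(z)\le v(z)+\kappa m .
\]
Hence $m\le\kappa m$, and $m=0$.

\emph{The inequality $V\ge v$.} Let $\e>0$. The relatively open sets $\{\Gamma_yv>v-\e\}$, $y\in Y$, cover $D$. So do countably many of them, given by $y_1,y_2,\dots$. Let $n(z)$ be the first index whose set contains $z$; this is a Borel function. Consider the following rule. From the state $z$, pay dividends so that the surplus at time $s+t$, $t>0$, is $y_{n(z)}^x(t-)$. After each claim that is survived, start again from the new state. At time $T$ pay what is left, and stop.

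This rule is admissible. Its payoff $j(z)$ is Borel, since the payments are Borel in $z$ and the claims, and the law of the claims is Borel in $z$. Moreover $0\le j\le V\le v$. Conditioning on the first claim and using the equality in Lemma \ref{lem:first}, we get $j(z)=\Gamma_{y_{n(z)}}j(z)$. For $R<\infty$ the number $m_R=\sup_{D_R}(v-j)$ is finite, and \eqref{contr} gives
\[
v(z)-j(z)\le\e+\Gamma_{y_{n(z)}}v(z)-\Gamma_{y_{n(z)}}j(z)\le\e+\kappa m_R,\qquad z\in D_R .
\]
So $m_R\le\e/(1-\kappa)$ for every $R$, and $V\ge j\ge v-\e/(1-\kappa)$. Let $\e\downarrow0$.
\end{proof}

\section{Dynamic Programming between Claims}

From now on put $H=V-x$ and $f=f_V$. Both are continuous, and
\begin{equation}\label{fA}
f=p+(c+\lambda(w))H-AV .
\end{equation}
For $z\in D$ and $y\in Y_x$ write $z_t=(s+t,y(t),w+t)$.

\begin{prop}\label{prop:dpp}
Under Assumption \ref{ass}, for every $z\in D$,
\begin{equation}\label{det}
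H(z)=\max_{y\in Y_x}\int_0^{T-s}q_w(t)f(z_t)\,dt .
\end{equation}
For $y\in Y_x$ and $0<h\le T-s$,
\begin{equation}\label{dpp}
H(z)\ge\int_0^hq_w(t)f(z_t)\,dt+q_w(h)H(z_h),
\end{equation}
with equality if $y$ is a maximizer in \eqref{det}.
\end{prop}

\begin{proof}
With a supremum, \eqref{det} is Proposition \ref{prop:fix}. Apply Helly's selection theorem to the monotone functions $y(t)-pt\in[-pt,x]$. It shows that a maximizing sequence has a subsequence converging pointwise to an element of $Y_x$. The limit is a maximizer by dominated convergence.

We have $q_w(h+t)=q_w(h)q_{w+h}(t)$. Replacing the tail $y(h+\cdot)$ by any element of $Y_{y(h)}$ gives a path in $Y_x$, which proves \eqref{dpp}. The tail itself belongs to $Y_{y(h)}$, which gives the reverse inequality for a maximizer.
\end{proof}

Let $b=(1,p,1)$, the velocity of the state when no dividend is paid. We record two properties of $v=V$:
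\begin{align}
&v-x\ \text{ is nondecreasing in }x;\label{S1}\\
&v(z+hb)\le v(z)+hAv(z)+o(h)\ \text{ as }h\downarrow0,\ \text{ locally uniformly in }z\in\DD.\label{S2}
\end{align}
The first follows from \eqref{det}, since $Y_x$ grows with $x$. For the second, take $y(t)=x+pt$ in \eqref{dpp}, divide by $q_w(h)$, and use \eqref{fA}. The error is locally uniform because $f$, $H$ and $\lambda$ are continuous.

\section{The Hamilton-Jacobi-Bellman Equation}

For $\varphi\in C^1(D)$ put $\LL[\varphi]=b\cdot\nabla\varphi-A\varphi$, that is,
\[
\LL[\varphi]=\varphi_s+p\varphi_x+\varphi_w-(c+\lambda(w))\varphi+\lambda(w)\int_{[0,x]}\varphi(s,x-a,0)\,dG(a).
\]
The HJB equation is
\begin{equation}\label{hjb}
\max\{1-V_x,\ \LL[V]\}=0,\qquad V(T,x,w)=x .
\end{equation}

\begin{defn}\label{def}
(a) An upper semicontinuous $u:D\to\mathbb R$ is a \emph{viscosity subsolution} of \eqref{hjb} on $\DD^*$ if $u(T,x,w)\le x$ and
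\[
\max\{1-\varphi_x,\LL[\varphi]\}(z)\ge0
\]
whenever $\varphi\in C^1(D)$ and $\varphi\ge u$ on $\DD^*$, with equality at $z\in\DD^*$.

(b) A lower semicontinuous $v:D\to\mathbb R$ is a \emph{viscosity supersolution} of \eqref{hjb} on $\DD$ if $v(T,x,w)\ge x$ and
\[
\max\{1-\varphi_x,\LL[\varphi]\}(z)\le0
\]
whenever $\varphi\in C^1(D)$ and $\varphi\le v$ on $\DD$, with equality at $z\in\DD$.

A function with both properties is a \emph{constrained viscosity solution} on $\DD^*$.
\end{defn}

\begin{rem}
A second formulation is also used in \cite{TBG}, with $Au(z)$ or $Av(z)$ in place of $A\varphi(z)$. Since $K$ preserves order, a subsolution in that sense is a subsolution in the sense above. We verify the inequalities of both formulations for $V$, and use only Definition \ref{def} for other subsolutions. So Theorems \ref{thm:visc} and \ref{thm:max} hold with either formulation.
\end{rem}

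\begin{thm}\label{thm:visc}
Under Assumption \ref{ass}, $V$ is a continuous constrained viscosity solution of \eqref{hjb} on $\DD^*$.
\end{thm}

\begin{proof}
Continuity is part of Proposition \ref{prop:fix}, and the terminal condition follows from \eqref{bounds}.

\emph{Supersolution.} Let $\varphi\le V$ on $\DD$, hence on $D$, with equality at $z\in\DD$. A backward difference in $x$ and \eqref{S1} give $\varphi_x(z)\ge1$. A forward difference in the direction $b$ and \eqref{S2} give $b\cdot\nabla\varphi(z)\le AV(z)\le A\varphi(z)$.

\emph{Subsolution.} Let $\varphi\ge V$ on $\DD^*$, with equality at $z\in\DD^*$. We may assume $\varphi_x(z)>1$. Then $\psi=\varphi-x$ is strictly increasing in $x$ near $z$, and $\psi\ge H$ on $\DD^*$ with equality at $z$. Let $y$ be a maximizer in \eqref{det}.

We claim that $y(0+)=x$. Otherwise take any $x'\in[y(0+),x)$. Changing $y(0)$ to $y(0+)$ puts $y$ in $Y_{x'}$ and does not change the integral. Therefore
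\[
\psi(s,x',w)\ge H(s,x',w)\ge H(z)=\psi(z),
\]
which is impossible for $x'$ close to $x$.

Thus $z_t\to z$ as $t\downarrow0$. Since $y(h)\le x+ph$, we have $H(z_h)\le\psi(z_h)\le\psi(z+hb)$ for small $h$. The equality in \eqref{dpp} now gives
\[
0\le\int_0^hq_w(t)f(z_t)\,dt+q_w(h)\psi(z+hb)-\psi(z).
\]
Divide by $h$, let $h\downarrow0$ and use \eqref{fA}:
\[
0\le f(z)-(c+\lambda(w))H(z)+b\cdot\nabla\psi(z)=b\cdot\nabla\varphi(z)-AV(z)\le\LL[\varphi](z).\qedhere
\]
\end{proof}

\section{The Value Function as the Largest Subsolution}

Properties \eqref{S1} and \eqref{S2} bound derivatives in two constant directions, so they survive averaging. This gives the following comparison.

\begin{prop}\label{prop:comp}
Let Assumption \ref{ass} hold. Let $v\in C(D)$ satisfy \eqref{S1}, \eqref{S2}, $v(T,x,w)\ge x$ and $\inf_D(v-x)>-\infty$. If $u$ is a viscosity subsolution of \eqref{hjb} on $\DD^*$ with $\sup_D(u-x)<\infty$, then $u\le v$ on $D$.
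\end{prop}

\begin{proof}
Fix a smooth probability density $\rho$ with compact support in $\DD$. For $g\in C(D)$, $z\in D$ and $0<\delta\le\frac12$, let
\[
g_\delta(z)=\int g\big((1-\delta)z+\delta\zeta\big)\rho(\zeta)\,d\zeta
=\delta^{-3}\int_Dg(\xi)\,\rho\Big(\frac{\xi-(1-\delta)z}{\delta}\Big)d\xi .
\]
Since $D$ is convex, the points $(1-\delta)z+\delta\zeta$ with $\zeta\in\operatorname{supp}\rho$ form a compact subset of $\DD$, even when $z\in\partial D$. The function $g_\delta$ is smooth on $D$, and $g_\delta\to g$ uniformly on bounded subsets of $D$ as $\delta\downarrow0$.

Put $\phi^\delta=v_\delta/(1-\delta)$. Averaging the difference quotients in \eqref{S1} and \eqref{S2} gives $\phi^\delta_x\ge1$ and $b\cdot\nabla\phi^\delta\le(Av)_\delta$ on $D$. Both $(Av)_\delta$ and $A\phi^\delta$ tend to $Av$, so
\begin{equation}\label{approx}
\LL[\phi^\delta]\le(Av)_\delta-A\phi^\delta\longrightarrow0\quad\text{uniformly on bounded subsets of }D.
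\end{equation}

Suppose that $u>v$ at some point $\bar z$. Choose $\e>0$ so small that $u-v-\e x>\e p/c$ at $\bar z$. The function $u-\phi^\delta-\e x$ is upper semicontinuous and at most $C-\e x$, with $C$ independent of $\delta$. So it attains its maximum $m_\delta$ over $D$ at some point $z^\delta$. Evaluating at $\bar z$ shows that
\begin{equation}\label{mdelta}
\liminf_{\delta\downarrow0}m_\delta>\e p/c .
\end{equation}
In particular, for small $\delta$ the points $z^\delta$ lie in the bounded set $D\cap\{x\le C/\e\}$. There $\phi^\delta\to v$ uniformly, and $u\le v$ when $s=T$. Hence \eqref{mdelta} also forces $z^\delta\in\DD^*$ for small $\delta$.

Now $\varphi=\phi^\delta+\e x+m_\delta$ touches $u$ from above at $z^\delta$, and $\varphi_x\ge1+\e$. Since $u$ is a subsolution, and since $\LL[x]\le p$ and $\LL[1]\le-c$,
\[
0\le\LL[\varphi](z^\delta)\le\LL[\phi^\delta](z^\delta)+\e p-cm_\delta .
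\]
By \eqref{approx} and \eqref{mdelta}, the right side is negative for small $\delta$. This is a contradiction.
\end{proof}

We now recall the class of subsolutions considered in \cite{TBG}. Let
\begin{gather*}
d=\min\Big\{T-s,\ w,\ \frac{s-w}{\sqrt2},\ x\Big\},\qquad
\overline V=x+d+N_1(T-s),\qquad \underline V=x+d-N_2(T-s),\\
N_1=\frac{\sqrt2}{2}+1+2p,\qquad N_2=\frac{\sqrt2}{2}+1+\frac{2T(c+\Lambda)}{2+\sqrt2}.
\end{gather*}
Let $\mathscr G$ be the set of viscosity subsolutions $u$ on $\DD^*$ with $\underline V\le u\le\overline V$ on $D$. The two bounds are continuous and agree at $s=T$, so it makes no difference whether upper semicontinuity of $u$ is required on $\DD^*$ or on $D$. Put $\omega=\sup_{u\in\mathscr G}u$, and let $\omega^*$ be its upper semicontinuous envelope on $D$.

\begin{thm}\label{thm:max}
Under Assumption \ref{ass}, $V$ is the largest viscosity subsolution $u$ of \eqref{hjb} on $\DD^*$ with $\sup_D(u-x)<\infty$. In particular, $V=\omega=\omega^*$ on $D$.
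\end{thm}

\begin{proof}
By Theorem \ref{thm:visc} and \eqref{bounds}, $V$ is such a subsolution. It is the largest by Proposition \ref{prop:comp} with $v=V$. Since $\overline V-x$ is bounded, it follows that $\omega\le V$. Since $0\le d\le T-s$, $N_1\ge p$ and $N_2\ge1$, the bounds \eqref{bounds} give $\underline V\le V\le\overline V$. Thus $V\in\mathscr G$ and $\omega=V$. Finally $\omega^*=V$, because $V$ is continuous.
\end{proof}

\section{Further Remarks}

The proof of the characterization is complete. We add a comparison principle of the kind stated in \cite[Remark 6.6]{TBG}, for supersolutions that are continuous on $D$. Some condition at the boundary is necessary: lowering $V$ at one point $(s,0,w)$ with $0<w<s<T$ leaves a lower semicontinuous supersolution on $\DD$ that does not dominate $V$.

\begin{cor}
Let Assumption \ref{ass} hold. Let $u$ be a viscosity subsolution on $\DD^*$ with $\sup_D(u-x)<\infty$, and let $v\in C(D)$ be a viscosity supersolution on $\DD$ with $\inf_D(v-x)>-\infty$. Then $u\le v$. Consequently, $V$ is the only continuous constrained viscosity solution whose difference from $x$ is bounded.
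\end{cor}

\begin{proof}
By Proposition \ref{prop:comp} it suffices to check \eqref{S1} and \eqref{S2} for $v$. Suppose that a $C^1$ function $\varphi$ touches $v$ from below locally at $z\in\DD$. Take $\psi\in C^1(D)$ with $v-\eta\le\psi\le v$, and a smooth cutoff $0\le\chi\le1$ equal to $1$ near $z$ and supported in a small ball in $\DD$. Testing with $\chi\varphi+(1-\chi)\psi$ and letting $\eta\downarrow0$ gives $\varphi_x(z)\ge1$ and $b\cdot\nabla\varphi(z)\le Av(z)$.

We integrate these inequalities by the usual inf-convolution argument (cf.\ \cite{LL}). Let $B$ be an open ball with $\bar B\subset\DD$, and let $(e,\gamma)$ be either $((0,-1,0),-1)$ or $(b,\sup_BAv)$. Fix a segment $[z,z+he]\subset B$ with $h>0$, and put
\[
v^n(\xi)=\min_{\zeta\in\bar B}\{v(\zeta)+n|\xi-\zeta|^2\}.
\]
For large $n$ and all $\xi$ on the segment, each minimizer $\zeta$ lies in $B$. The function $v^n(\xi)-n|\xi-\cdot|^2$ touches $v$ from below at $\zeta$, so $2n(\xi-\zeta)\cdot e\le\gamma$. Hence
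\[
v^n(\xi+te)\le v^n(\xi)+\gamma t+nt^2|e|^2,\qquad t>0 .
\]
Summing over finer and finer partitions of the segment, and then letting $n\to\infty$, gives $v(z+he)\le v(z)+\gamma h$. The first choice of $(e,\gamma)$ yields \eqref{S1} on $\DD$, and hence on $D$ by continuity. The second, with $B$ centered at $z$ and of radius $2h|b|$, yields \eqref{S2}.
\end{proof}

The reduction in Sections 3 and 4 relies on the surplus being deterministic between claims. It therefore does not cover the model with risky investment of \cite{BMX}.

\end{document}
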